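# On the price of an unknown mean in the estimation of monotone and other conditional variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonparametric regression with a random design on $[0,1]^d$ and an unknown mean which is Hölder continuous of order $\gamma\le 1$. The design density and the variance function are bounded above and away from zero, and the errors have bounded fourth moments. We show that two variance functions with difference $\delta$ can be distinguished with an error exponent of order $\int\min\{n\delta^2,n^2|\delta|^{2+d/(2\gamma)}\}$, and that this order is optimal if $\delta$ is sufficiently regular. This quantity replaces the Hellinger distance in the theory of Le Cam and Birgé. It leads to oracle inequalities for arbitrary finite families of variance functions and to minimax rates for smooth classes of polynomial entropy. For a variance function which is only assumed to be monotone in each coordinate, the minimax rate in $L_p$, $1\le p<\infty$, is
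$$n^{-1/(d+2)}+n^{-1/(pd)}+n^{-4\gamma/(2\gamma(d+2)+d)},$$
up to a logarithmic factor when $p=1+2/d$. For $p\le2$ the upper bounds are attained without knowledge of the smoothness of the mean.

AMS Subject Classification: 62G05, 62G08, 62C20

Keywords and phrases: variance function, pseudo residuals, random design, metric entropy, order restricted inference

## 1 Introduction

The main obstacle in the estimation of a conditional variance is that the oscillations of an unknown mean look like noise. Early studies of this effect are due to Müller and Stadtmüller (1987) and Hall and Carroll (1989). For an equidistant design in dimension $d$, a mean of Hölder smoothness $\gamma$ causes an unavoidable error of order $n^{-2\gamma/d}$ [see Wang, Brown, Cai and Levine (2008), Cai, Levine and Wang (2009)]. A random design is more favourable, because it contains unusually close pairs of points [see Robins, Li, Tchetgen and van der Vaart (2008)]. Shen, Gao, Witten and Han (2020) found the resulting minimax rates for constant and Hölder smooth variances when $d=1$. Constant variances in higher dimensions were recently studied by Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026).

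These results rest on constructions designed for one class of variance functions. If the mean is known, rates for general classes can instead be read off from their Hellinger entropy [see Le Cam (1973), Birgé (1983), Yang and Barron (1999)]. To our knowledge, no counterpart of this theory is available for a rough unknown mean.

Monotone variance functions are an important case in point. Dette and Pilz (2004) estimated such a function by rearranging a kernel estimate based on pseudo residuals. They proved asymptotic normality for a twice continuously differentiable, strictly increasing variance and $\gamma>1/4$. Their work leaves open what can be achieved from monotonicity alone, and how rough the mean may be before it matters.

In the present paper we develop a general theory for random designs and $\gamma\le1$, and we answer both questions in this setting. The underlying principle is that the effective sample size depends on the precision required. For detecting a change of size $a$ in the variance, $n$ observations with an unknown mean are worth
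$$\min\{n,\;n^2a^{d/(2\gamma)}\}$$
observations with a known mean. The mean therefore changes the geometry of the problem: small differences are measured in $L_{2+d/(2\gamma)}$ and large ones in $L_2$. Monotone functions have both gentle slopes and jumps, and our estimate uses different pairs of observations for these two features.

Section 2 introduces the model and the pseudo residuals. The main results are stated in Section 3. In Section 4 we compare designs. In particular, for a monotone variance, $L_2$ loss and $d\ge3$, a random design attains the known-mean rate for strictly rougher means than an equidistant design can. The proofs are given in Section 5.

## 2 Preliminaries: pseudo residuals from random pairs

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $n\ge2$ and
$$Y_i=m(X_i)+\sqrt{s(X_i)}\,\varepsilon_i. \tag{2.1}$$
Fix $A\ge3$. The unknown design density $f$ on $[0,1]^d$ and the errors satisfy
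$$A^{-1}\le f\le A,\qquad E[\varepsilon_i|X_i]=0,\qquad E[\varepsilon_i^2|X_i]=1,\qquad E[\varepsilon_i^4|X_i]\le A.$$
The error distribution may depend on $X_i$. For some $0<\gamma\le1$ and $L>0$ the mean belongs to
$$H(\gamma,L)=\{m:\ |m(x)-m(y)|\le L|x-y|^\gamma\text{ for all }x,y\},$$
where $|\cdot|$ is the maximum norm. The variance $s$ belongs to the set $\mathcal V$ of measurable functions with values in $[1,2]$. This interval is chosen for notational convenience.

Let $\mathcal P(s)$ be the set of all such distributions with variance function $s$. For $\mathcal S\subset\mathcal V$ define
$$R_n(\mathcal S,p)=\inf_{\hat s}\ \sup_{s\in\mathcal S}\ \sup_{P\in\mathcal P(s)}\big(E\|\hat s-s\|_p^p\big)^{1/p}.$$
Procedures may be randomized. All our lower bounds already hold for a uniform design and standard normal errors.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,\gamma,L,A$ and, where relevant, on $p$ and $\mathcal S$. Statements about rates refer to sufficiently large $n$.

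The central quantities of the paper are
$$q=2+\frac d{2\gamma},\qquad \varphi_n(a)=\min\{na^2,n^2a^q\},\qquad D_n(\delta)=\int_{[0,1]^d}\varphi_n(|\delta(x)|)\,dx. \tag{2.2}$$
Note that $\varphi_n^{-1}(y)=\max\{(y/n)^{1/2},(y/n^2)^{1/q}\}$, and that for $\tau\ge1$
$$\tau^2\varphi_n(a)\le\varphi_n(\tau a)\le\tau^q\varphi_n(a),\qquad D_n(\delta+\delta')\le2^q\{D_n(\delta)+D_n(\delta')\}. \tag{2.3}$$

To construct pseudo residuals, draw an independent Poisson variable $N$ with mean $n/2$ and keep the first $\min\{N,n\}$ observations. We analyze all procedures as if $N$ observations were available. This changes probabilities by at most $P(N>n)\le e^{-n/6}$.

Put $G=\lceil n^{1/d}\rceil$ and divide the unit cube into congruent cells indexed by $k\in\{1,\dots,G\}^d$. The samples in different cells are independent. If cell $k$ contains at least two observations, let $U_k,U_k'$ be the design points of the first two, and let $\Delta_k$ be the difference of their responses divided by $\sqrt2$. Sums over $k$ extend over the cells containing such a pair.

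For a function $\delta$ write $\bar\delta(x,y)=\{\delta(x)+\delta(y)\}/2$ and $\bar\delta_k=\bar\delta(U_k,U_k')$. With $\rho_k=L^2|U_k-U_k'|^{2\gamma}$ we have
$$E[\Delta_k^2|U_k,U_k']=\bar s_k+b_k,\qquad 0\le b_k\le\rho_k,\qquad E[\Delta_k^4|U_k,U_k']\le C(1+\rho_k^2). \tag{2.4}$$
Each cell contains a pair with probability bounded away from zero. Given this event, the two points are independent with densities of order $n$ on the cell. Hence for every $F\ge0$
$$E\sum_kF(U_k,U_k')\asymp n^2\sum_{\text{cells }Q}\int_Q\int_QF(x,y)\,dx\,dy. \tag{2.5}$$
The constants in (2.4) and (2.5) depend only on $d$ and $A$.

By (2.5), about $\varphi_n(a)/a^2$ pairs satisfy $\rho_k\le a$, which explains the definition (2.2). A pair reveals only the average of two variances. The identity
$$\delta(x)=\bar\delta(x,y)+\bar\delta(x,z)-\bar\delta(y,z) \tag{2.6}$$
will show that this is sufficient, even for discontinuous functions.

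## 3 Main results

### 3.1 Distinguishing two variance functions

For $t,u\in\mathcal V$ let $e_n(t,u)$ be the infimum, over all tests of $\mathcal P(t)$ against $\mathcal P(u)$, of the sum of the two maximal error probabilities.

**Theorem 3.1.** *Let $t,u\in\mathcal V$ and $\delta=u-t$.*

*(a) We have $e_n(t,u)\le4\exp\{-cD_n(\delta)\}$.*

*(b) There is a constant $L_0=L_0(d,\gamma,L)>0$ such that*
$$e_n(t,u)\ge\tfrac12\exp\{-CD_n(\delta)\}$$
*whenever the square roots of the positive and negative parts of $\delta$ belong to $H(\gamma,L_0)$.*

**Remark 3.2.** The condition in (b) holds for constant $\delta$. If $\gamma\le1/2$, it holds for every $\delta\in H(2\gamma,L_0^2)$.

For constant $\delta$ the detection boundary is $\varphi_n^{-1}(1)=\max\{n^{-1/2},n^{-4\gamma/(4\gamma+d)}\}$. This is the known rate for a constant variance [see Shen et al. (2020), Aronow and Lopatto (2026)]. The latter authors also show that this rate is unattainable for $\gamma>1$ and $d>4\gamma$ when the design density is rough. Thus the restriction $\gamma\le1$ marks a real change in the problem.

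### 3.2 Estimation over general classes

The following oracle inequalities require no regularity of $s$ or of the candidate functions.

**Theorem 3.3.** *Let $\mathcal T\subset\mathcal V$ be finite and $z\ge1$.*

*(a) For every probability vector $\pi$ on $\mathcal T$ there is an estimate $\hat s\in\mathcal T$ such that, for all $s\in\mathcal V$ and $P\in\mathcal P(s)$, with probability at least $1-2e^{-z}$,*
$$D_n(\hat s-s)\le C\min_{t\in\mathcal T}\Big\{D_n(t-s)+\log\frac1{\pi(t)}+z\Big\}.$$

*(b) Let $1\le p\le2$. There is an estimate $\hat s\in\mathcal T$, constructed without knowledge of $\gamma$ and $L$, such that, for all $s\in\mathcal V$ and $P\in\mathcal P(s)$, with probability at least $1-2e^{-z}$,*
$$\|\hat s-s\|_p\le C\Big\{\min_{t\in\mathcal T}\|t-s\|_p+\varphi_n^{-1}(z+\log|\mathcal T|)\Big\}.$$

With a known mean, the rate is found by equating the entropy at radius $\epsilon$ with $n\epsilon^2$. With an unknown mean it has to be equated with $\varphi_n(\epsilon)$.

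**Theorem 3.4.** *Let $\mathcal S\subset\mathcal V$, $1\le p\le2$ and $\alpha>0$. Let*
$$\epsilon_n=\max\{n^{-1/(2+\alpha)},\,n^{-2/(q+\alpha)}\} \tag{3.1}$$
*be the solution of $\varphi_n(\epsilon)=\epsilon^{-\alpha}$.*

*(a) If for all small $\epsilon$ the class $\mathcal S$ can be covered by $\exp(C\epsilon^{-\alpha})$ balls of radius $\epsilon$ in $L_p$, then $R_n(\mathcal S,p)\le C\epsilon_n$.*

*(b) Assume that this covering bound holds in the supremum norm, and that for all small $\epsilon$ the class contains at least $\exp(c\epsilon^{-\alpha})$ functions at mutual $L_1$ distance at least $\epsilon$. If $\mathcal S$ is bounded in the Hölder space $C^\beta$ for some $\beta>2\gamma$, then $R_n(\mathcal S,p)\asymp\epsilon_n$.*

**Remark 3.5.** Hölder balls of order $\beta>2\gamma$ have $\alpha=d/\beta$, and for $d=1$ we recover the rate of Shen et al. (2020). Additive variance functions with components of smoothness $\beta>2\gamma$ have $\alpha=1/\beta$. For $\gamma<1/2$ the theorem also applies to convex variance functions with a bounded Lipschitz constant, where $\alpha=d/2$.

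### 3.3 Monotone variance functions

Let $\mathcal M\subset\mathcal V$ consist of the functions which are nondecreasing in each coordinate. For this class we give an explicit estimate, which chooses the window and the admissible pairs jointly at each point. The comparison of a left and a right window follows an idea of Cai, Low and Xia (2013).

Define $a_j$ by $\varphi_n(a_j)=n2^{-jd}$ for $j\ge0$. Then $a_0=1$, and (2.3) gives
$$2^{d/q}\le a_j/a_{j+1}\le2^{d/2}. \tag{3.2}$$
For $x$ in the cell with index $k(x)$, consider the disjoint boxes of cells
$$B_j^\pm=k(x)\pm\{2^j,\dots,2^{j+1}-1\}^d.$$
Call $j$ *admissible* if both boxes lie in $\{1,\dots,G\}^d$. Let $S_j^\pm$ be the average of $\Delta_k^2$ over the pairs with $k\in B_j^\pm$ and $\rho_k\le a_j$. An empty average is zero. Let $\hat\jmath$ be the largest admissible $j$ with
$$S_j^+-S_j^-\le\Lambda a_j, \tag{3.3}$$
where the constant $\Lambda$ is specified in Section 5.4. Define $\tilde s(x)$ as $S_{\hat\jmath}^+$ truncated to $[1,2]$, and put $\tilde s(x)=1$ if there is no such $j$.

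Now compute $\tilde s$ on each of $2\lfloor p\rfloor+1$ disjoint subsamples of equal size and take the pointwise median. Finally, rearrange this function increasingly in each coordinate in turn and call the result $\hat s_I$. For $d=1$ this last step is the unsmoothed form of the monotonization used by Dette and Pilz (2004).

**Theorem 3.6.** *Let $d\ge1$, $0<\gamma\le1$ and $1\le p<\infty$. If $p\ne1+2/d$, then*
$$R_n(\mathcal M,p)\asymp n^{-1/(d+2)}+n^{-1/(pd)}+n^{-4\gamma/(2\gamma(d+2)+d)}, \tag{3.4}$$
*and this rate is attained by the monotone estimate $\hat s_I$. If $p=1+2/d$, the lower bound remains valid, and the upper bound holds with the second term multiplied by $(\log n)^{1/p}$.*

**Remark 3.7.** The first two terms in (3.4) are lower bounds even if $m=0$ is known. They correspond to the rates of isotonic regression [see Han, Wang, Chatterjee and Samworth (2019), Deng and Zhang (2020)]. The third term is the price of the unknown mean. For $d=1$ and $p=2$ the rate is $n^{-1/3}+n^{-4\gamma/(6\gamma+1)}$.

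### 3.4 Unknown smoothness of the mean

**Theorem 3.8.** *Let $1\le p\le2$. In each of Theorems 3.4(a) and 3.6, a single estimate, constructed without knowledge of $\gamma$ and $L$, attains the stated upper bound for every $0<\gamma\le1$ and $L>0$.*

We do not settle adaptation for $p>2$, nor whether the logarithm at $p=1+2/d$ is necessary.

## 4 Random or equidistant design?

The third term in (3.4) is dominated by the other two if and only if $\gamma\ge\gamma^*$, where
$$\gamma^*=\begin{cases}\dfrac d{2d+4},&p\le1+2/d,\\[2ex]\dfrac d{4pd-2d-4},&p>1+2/d.\end{cases}$$

Consider instead a regular grid with $n=G^d$ points. There the risk over $\mathcal M$ is at least of order $n^{-2\gamma/d}$, by the following argument of Wang et al. (2008). Take independent variables $\xi_i$ as in the proof of Lemma 5.2, bounded by $B$ and matching $K\ge q$ normal moments, and put $\theta=LG^{-\gamma}/(2B)$. The values $\theta\xi_i$ on the grid extend to a function in $H(\gamma,L)$. Compare this random mean and $s=1$ with $m=0$ and $s=1+\theta^2$. By (5.5) the Kullback–Leibler divergence is at most $Cn\theta^{2K+2}\to0$, which proves the bound.

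On a grid the known-mean rate therefore requires $\gamma\ge\min\{d/(2d+4),1/(2p)\}$. This is strictly larger than $\gamma^*$ whenever $p>1+2/d$. For $p=2$ we obtain the following values, where the logarithm for $d=2$ is ignored.

| $d$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| random design: necessary and sufficient | $1/6$ | $1/4$ | $3/14$ | $1/5$ | $1/6$ |
| grid: necessary | $1/6$ | $1/4$ | $1/4$ | $1/4$ | $1/4$ |

The corresponding two bounds coincide for the smooth classes of Theorem 3.4(b), where both equal $d/(4+2\alpha)$. The monotone class behaves differently because, for large $p$, its risk is dominated by jumps. All pairs can be used to locate a jump, while the closest pairs suffice elsewhere.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

We use the odd function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ of Catoni (2012). It satisfies $e^{\psi(x)}\le1+x+x^2/2$. Thus, for independent variables $W_k$ and $\lambda>0$,
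$$\log E\exp\sum_k\psi(\lambda W_k)\le\lambda E\sum_kW_k+\frac{\lambda^2}2E\sum_kW_k^2. \tag{5.1}$$
In all applications $W_k=0$ for a cell without a pair.

**Lemma 5.1.** *For fixed $\kappa>0$, uniformly over measurable $\delta$ with $|\delta|\le1$,*
$$E\sum_k\bar\delta_k^2\,1\{|\bar\delta_k|\ge\kappa\rho_k\}\asymp D_n(\delta).$$

*Proof.* We have $|\bar\delta(x,y)|\le\max\{|\delta(x)|,|\delta(y)|\}$. The points $y$ in the cell of $x$ with $\kappa L^2|x-y|^{2\gamma}\le|\delta(x)|$ have volume at most $C\min\{n^{-1},|\delta(x)|^{d/(2\gamma)}\}$. The upper bound now follows from (2.5) and symmetry.

For the lower bound let $a$ run through $1,\frac12,\frac14,\dots$. Divide each cell into the smallest number of congruent cubes whose side $h$ satisfies $\kappa L^2h^{2\gamma}\le a$. These $a$-cubes have volume at least $c\min\{n^{-1},a^{d/(2\gamma)}\}$, and
$$\sum_aa^2\,1\{|\bar\delta_k|\ge a,\ U_k\text{ and }U_k'\text{ lie in the same }a\text{-cube}\}\le\tfrac43\bar\delta_k^2\,1\{|\bar\delta_k|\ge\kappa\rho_k\}.$$
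If $|\delta(x)|\ge3a$, one of the three terms on the right of (2.6) has modulus at least $a$. Integration over $Q^3$, for an $a$-cube $Q$, gives
$$\operatorname{vol}\{(x,y)\in Q^2:|\bar\delta(x,y)|\ge a\}\ge\tfrac13\operatorname{vol}(Q)\operatorname{vol}\{x\in Q:|\delta(x)|\ge3a\}.$$
By (2.5) and (2.3), the expectation in the lemma is therefore at least
$$c\sum_a\varphi_n(a)\operatorname{vol}\{|\delta|\ge3a\}\ge c\int\varphi_n(|\delta|/6)\ge c\,6^{-q}D_n(\delta).\qquad\square$$

*Proof of part (a).* With $\delta=u-t$ define
$$w_k=\bar\delta_k1\{|\bar\delta_k|\ge4\rho_k\},\qquad W_k=w_k\Big(\Delta_k^2-\frac{\bar t_k+\bar u_k}2\Big),\qquad T(t,u)=\sum_k\psi(\lambda W_k).$$
Note that $T(u,t)=-T(t,u)$. Let the true variance be any $s\in\mathcal V$ and put $v=s-t$. By (2.4),
$$E[W_k|U_k,U_k']=w_k(\bar v_k+b_k-\bar\delta_k/2)\le w_k\bar v_k-w_k^2/4.$$
If $w_k\neq0$ and $|\bar v_k|>|w_k|/8$, then $|\bar v_k|\ge\rho_k/2$ and $|w_k\bar v_k|\le8\bar v_k^2$. Consequently
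$$E[W_k|U_k,U_k']\le-w_k^2/8+8\bar v_k^2\,1\{|\bar v_k|\ge\rho_k/2\}.$$
Moreover $E[W_k^2|U_k,U_k']\le C_0w_k^2$ for a constant $C_0$. With $\lambda=1/(8C_0)$, inequality (5.1) and Lemma 5.1 yield
$$Ee^{T(t,u)}\le\exp\{-cD_n(u-t)+CD_n(s-t)\}. \tag{5.2}$$
Reject $t$ if $T(t,u)\ge0$. By (5.2) and antisymmetry, each error probability is at most $e^{-cD_n(\delta)}+e^{-n/6}$. Since $D_n(\delta)\le n$, part (a) follows. $\square$

The lower bounds rest on the next lemma. Random bumps with matched moments were used by Wang et al. (2008) and Shen et al. (2020). Here their width varies with the variance to be hidden, and the dependence they create is bounded by a contraction of mutual information. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 5.2.** *Let the design be uniform and the errors standard normal. There is a constant $L_0=L_0(d,\gamma,L)>0$ with the following property. For $s\in\mathcal V$ and $g\in H(\gamma,L_0)$ with $0\le g\le1$, there is a random function $m\in H(\gamma,L)$, independent of the design and the errors and vanishing where $g$ vanishes, such that*
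$$E\,\mathrm{KL}(P^X\|Q^X)\le CD_n(g^2).$$
*Here $P^X$ is the law of the responses (2.1) given the design, with $m$ integrated out, and $Q^X=\bigotimes_i\mathcal N(0,s(X_i)+g^2(X_i))$.*

*Proof.* The proof has three steps.

*Step 1: construction of the mean.* Put $g_0=\min\{g,n^{-\gamma/d}\}$. By (2.2),
$$n^2g_0^{2q}+n(g^2-g_0^2)^2\le2\varphi_n(g^2). \tag{5.3}$$
Let $\chi(y)=\cos(\pi y/2)1\{|y|\le1\}$, so that $\sum_{k\in\mathbb Z}\chi^2(y-k)=1$. For $j\ge0$ and $k\in\mathbb Z^d$ put $h_j=(2^{-j}/L_0)^{1/\gamma}$ and
$$\theta_{jk}(x)=g_0(x)\,\chi(j+\log_2g_0(x))\prod_{l=1}^d\chi(x_l/h_j-k_l),$$
with $\theta_{jk}(x)=0$ if $g_0(x)=0$. Then $\sum_{j,k}\theta_{jk}^2=g_0^2$, and at most $2^{d+1}$ terms are nonzero at any point.

The map $y\mapsto y\chi(j+\log_2y)$ is bounded by $2^{1-j}$ and has Lipschitz constant at most $4$. The product over $l$ belongs to $H(\gamma,2dh_j^{-\gamma})$. Hence $\theta_{jk}\in H(\gamma,4(d+1)L_0)$.

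Let $K=\lceil q\rceil$. Gaussian quadrature provides a finitely supported law, on some interval $[-B,B]$, whose first $K$ moments are those of $\mathcal N(0,1)$. Take independent $\xi_{jk}$ with this law and define
$$m=\sum_{j,k}\xi_{jk}\theta_{jk},\qquad L_0=\frac L{2^{d+4}(d+1)B}.$$
At most $2^{d+2}$ terms contribute to $m(x)-m(y)$, so $m\in H(\gamma,L)$. Furthermore $|m(x)|\le Cg_0(x)$, and the first $K$ moments of $m(x)$ are those of $\mathcal N(0,g_0^2(x))$.

Now condition on the design and write $g_i=g_0(X_i)$. If $P_i,Q_i$ denote the marginals, the chain rule gives
$$\mathrm{KL}(P^X\|Q^X)=\sum_i\mathrm{KL}(P_i\|Q_i)+\sum_iI(Y_i;Y_1,\dots,Y_{i-1}).$$

*Step 2: the marginals.* Fix $i$ and let $p_0$ be the density of $\mathcal N(0,\sigma^2)$, where $\sigma^2=s(X_i)\ge1$. Let $p,p'$ be the convolutions of $p_0$ with the laws of two variables $\mu,\mu'$, each of which is bounded or centered normal with variance below $\sigma^2$. Expansion in Hermite polynomials gives
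$$\int\frac{(p-p')^2}{p_0}=\sum_{l\ge1}\frac{(E\mu^l-E\mu'^l)^2}{l!\,\sigma^{2l}}. \tag{5.4}$$
The density of $Q_i^0=\mathcal N(0,\sigma^2+g_i^2)$ is at least $p_0/\sqrt2$. The squared $l$-th standard normal moment is at most $l!$, and $g_i\le2^{-\gamma/d}<1$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence, we obtain from (5.4)
$$\mathrm{KL}(P_i\|Q_i^0)\le2\sqrt2\sum_{l>K}\Big\{\frac{(Cg_i)^{2l}}{l!}+g_i^{2l}\Big\}\le Cg_i^{2K+2}. \tag{5.5}$$
The laws $P_i$ and $Q_i^0$ have the same first two moments, and $\log(dQ_i^0/dQ_i)$ is quadratic. Therefore
$$\mathrm{KL}(P_i\|Q_i)=\mathrm{KL}(P_i\|Q_i^0)+\mathrm{KL}(Q_i^0\|Q_i)\le Cg_i^{2q}+(g^2(X_i)-g_i^2)^2.$$
By (5.3), the sum over $i$ has expectation at most $CD_n(g^2)$.

*Step 3: the dependence.* Let $J$ be the set of indices with $\theta_{jk}(X_i)\ne0$, and put $\xi=(\xi_{jk})_{(j,k)\in J}$. Define $V=(V_l)_{l\ne i}$ by
$$V_l=\sum_{(j,k)\in J}\xi_{jk}\theta_{jk}(X_l)+\sqrt{s(X_l)}\,\varepsilon_l.$$
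The vector $(Y_l)_{l\ne i}$ is a function of $V$ and of the remaining coefficients, which are independent of $(Y_i,V)$. Hence $I(Y_i;Y_1,\dots,Y_{i-1})\le I(Y_i;V)$.

If some $\theta_{jk}$ is nonzero at both $X_i$ and $X_l$, then $g_l\le4g_i$ and $|X_l-X_i|\le2(2g_i/L_0)^{1/\gamma}$. Let $N_i$ count the $l\neq i$ satisfying the last inequality. Comparison with the law of the pure noise gives
$$I(\xi;V)\le\frac12\sum_{l\ne i}\sum_{(j,k)\in J}\theta_{jk}^2(X_l)\le8g_i^2N_i. \tag{5.6}$$

We gain a second factor $g_i^2$ by a contraction argument similar to that of Duchi, Jordan and Wainwright (2018). Let $\nu$ be the law of $\xi$ and $\nu_V$ its conditional law given $V$. Write $\nu_V-\nu=\tau(\nu_1-\nu_2)$, where $\tau$ is the total variation distance and $\nu_1,\nu_2$ are probability measures on the support of $\nu$. Let $p_\nu$ denote the density of $Y_i$ when $\xi\sim\nu$, and similarly for the other laws.

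Since $Y_i$ and $V$ are independent given $\xi$, the conditional density of $Y_i$ given $V$ is $p_{\nu_V}$. Jensen's inequality and $Em(X_i)=0$ give $p_\nu\ge e^{-1/2}p_0$. Thus, by (5.4) and $|m(X_i)|\le Cg_i$,
$$\mathrm{KL}(p_{\nu_V}\|p_\nu)\le e^{1/2}\tau^2\int\frac{(p_{\nu_1}-p_{\nu_2})^2}{p_0}\le Cg_i^2\tau^2.$$
Pinsker's inequality gives $E\tau^2\le I(\xi;V)/2$. Together with (5.6), this shows that $I(Y_i;V)\le Cg_i^4N_i$.

Finally we average over the design. Since $E[N_i|X_i]\le Cng_i^{d/\gamma}$ and $4+d/\gamma=2q$, the sum of the mutual informations has expectation at most $Cn^2\int g_0^{2q}$. An application of (5.3) completes the proof. $\square$

*Proof of part (b).* Under $t$ use the random mean of Lemma 5.2 with $g=\sqrt{\delta_+}$, and under $u$ use the one with $g=\sqrt{\delta_-}$. Given the design, the responses in the regions $\{\delta>0\}$, $\{\delta<0\}$ and $\{\delta=0\}$ form three independent groups under both hypotheses. In the third group the laws agree. In each of the other two they form a pair $(P^X,Q^X)$ as in the lemma, in one order or the other.

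The Hellinger affinity is symmetric, multiplicative, and at least $\exp(-\mathrm{KL}/2)$. By Jensen's inequality over the design, the affinity of the two mixtures is at least $\exp\{-CD_n(\delta)\}$. The sum of the error probabilities of any test is at least half the squared affinity. $\square$

### 5.2 Proof of Theorem 3.3

We use the tournament of Birgé (2006). Suppose that of any two elements of $\mathcal T$ at least one beats the other, and that every element beats itself. For a symmetric loss, let $r(t)$ be the largest loss between $t$ and an element which beats $t$, and let $\hat s$ minimize $r$. For every $t$, the loss between $\hat s$ and $t$ is then at most $\max\{r(t),r(\hat s)\}=r(t)$.

Both assertions are trivial for $z\ge n/6$ if $C$ is large. For smaller $z$ the Poisson sample size costs a probability of at most $e^{-z}$. It therefore suffices to bound $r(t)$ with probability $1-e^{-z}$, where $t$ minimizes the right hand side.

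*Part (a).* Use the loss $D_n(u-t)$, and let $u$ beat $t$ if $T(t,u)\ge\log\{\pi(t)/\pi(u)\}$. Elements of weight zero are discarded. By (5.2),
$$P(r(t)>y)\le\sum_u\frac{\pi(u)}{\pi(t)}e^{-cy+CD_n(s-t)}=\frac1{\pi(t)}e^{-cy+CD_n(s-t)}.$$
Choose $y$ so that the right hand side equals $e^{-z}$ and apply (2.3).

*Part (b).* The constants $c_1,c_2,C_1,C_2,\lambda$ below depend only on $d$, $A$ and $p$. For an integer $\ell\ge1$, divide each cell into $\ell^d$ congruent cubes. Let $\sum^{(\ell)}$ denote summation over the pairs whose two points lie in the same cube, and put $n_\ell=n\ell^{-d}$. By (2.5), convexity and (2.6),
$$E\sum\nolimits^{(\ell)}|\bar\delta_k|^p\asymp n_\ell\|\delta\|_p^p \tag{5.7}$$
for every bounded measurable $\delta$, with constants free of $\gamma$ and $L$.

Put $y=z+\log|\mathcal T|$. For $t,u\in\mathcal T$ let $\delta=u-t$, and use the loss $\eta=\|\delta\|_p$. If $n\eta^2<C_2y$, each of $t,u$ beats the other. Otherwise take the largest $\ell$ with $n_\ell\eta^2\ge C_2y$, so that $n_\ell\eta^2\le2^dC_2y$. Define
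$$W_k=\eta^{2-p}\operatorname{sign}(\bar\delta_k)|\bar\delta_k|^{p-1}\Big(\Delta_k^2-\frac{\bar t_k+\bar u_k}2\Big),$$
and let $u$ beat $t$ if $\sum^{(\ell)}\psi(\lambda W_k)\ge0$. This rule involves neither $\gamma$ nor $L$.

The pairs used satisfy $\rho_k\le\rho:=L^2(G\ell)^{-2\gamma}$. If $\rho\le1$, then (2.4), (5.7) and Hölder's inequality give
$$E\sum\nolimits^{(\ell)}W_k\le n_\ell\{-c_1\eta^2+C_1\eta(\|s-t\|_p+\rho)\},\qquad E\sum\nolimits^{(\ell)}W_k^2\le C_1n_\ell\eta^2.$$
The second bound uses $2p-2\le p$.

Suppose now that $\eta\ge M\{\|s-t\|_p+\varphi_n^{-1}(y)\}$, where the large constant $M$ may depend on $\gamma$ and $L$. Then $\varphi_n(\eta)\ge M^2y$. In particular $n\eta^2\ge C_2y$, and
$$(G\ell)^{-d}\le\frac{n_\ell}{n^2}\le\frac{2^dC_2y}{n^2\eta^2}\le\frac{2^dC_2}{M^2}\,\eta^{d/(2\gamma)}.$$
For large $M$ it follows that $\rho\le1$ and $C_1(\|s-t\|_p+\rho)\le c_1\eta/2$.

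With $\lambda=c_1/(2C_1)$, inequality (5.1) shows that $u$ beats $t$ with probability at most $\exp(-c_2n_\ell\eta^2)$. This is at most $e^{-y}$ if we choose $C_2=1/c_2$. A union bound over $u$ proves the assertion. $\square$

### 5.3 Proof of Theorem 3.4

For (a), apply Theorem 3.3(b) to a $2\epsilon_n$-net in $\mathcal S$ with $z=\epsilon_n^{-\alpha}$. Since $z$ is a positive power of $n$ and the loss is bounded, the exceptional event is negligible.

For (b), put $a=\epsilon_n$ and fix a small $\eta>0$. Take $\exp\{c(\eta a)^{-\alpha}\}$ functions at mutual $L_1$ distance at least $\eta a$. By the covering assumption, at least $\exp\{(c\eta^{-\alpha}-C)a^{-\alpha}\}$ of them lie in one supremum norm ball of radius $a$. Fix one of these, $s_0$, and for each such function $s$ put
$$g^2=s_0+3a-s\in[a,5a].$$

The interpolation inequality $\|\delta\|_{C^\gamma}\le C\|\delta\|_\infty^{1-\gamma/\beta}\|\delta\|_{C^\beta}^{\gamma/\beta}$, applied to $s-s_0$, shows that $g\in H(\gamma,Ca^{1/2-\gamma/\beta})$. Because $\beta>2\gamma$, Lemma 5.2 applies for large $n$.

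For each $s$ we obtain a mixture over means whose divergence from one common law, namely that with mean zero and variance $s_0+3a$, is at most $C\varphi_n(5a)\le C'a^{-\alpha}$. For small $\eta$, Fano's inequality shows that every estimate has $L_1$ error at least $\eta a/2$ with probability at least $1/2$ under one of these mixtures. $\square$

If $m=0$ is used in place of the random mean, the divergence is at most $Cna^2$. The same argument then gives the lower bound $cn^{-1/(2+\alpha)}$ without any condition on $\beta$.

### 5.4 Proof of Theorem 3.6

*Upper bound.* Extend $s$ to $\mathbb R^d$ by truncating each coordinate to $[0,1]$. With $\mathbf 1=(1,\dots,1)$ put
$$h_j=2^{j+1}/G\le2\varphi_n(a_j)^{-1/d},\qquad\omega_j(x)=s(x+h_j\mathbf 1)-s(x-h_j\mathbf 1).$$

Fix $x$ and an admissible $j$. The number $N'$ of pairs in the average $S_j^+$ is a sum of independent Bernoulli variables. By (2.5),
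$$EN'\ge c2^{jd}\min\{1,na_j^{d/(2\gamma)}\}=ca_j^{-2},$$
and therefore
$$E\frac1{N'+1}=\int_0^1E[y^{N'}]\,dy\le\int_0^1e^{-(1-y)EN'}dy\le Ca_j^2.$$
The same holds for $S_j^-$.

Let $u_j^\pm$ be the corresponding average of $\bar s_k$, with $u_j^\pm=s(x)$ if it is empty, and put $\eta_j^\pm=S_j^\pm-u_j^\pm$. By (2.4), the conditional second moment of $\eta_j^\pm$ given the design is at most $a_j^2+C/(N'+1)$. Using monotonicity we obtain
$$s(x-h_j\mathbf 1)\le u_j^-\le s(x)\le u_j^+\le s(x+h_j\mathbf 1),\qquad E(\eta_j^\pm)^2\le C_3a_j^2.$$
If $j$ satisfies (3.3), then $s(x)+\eta_j^+\le S_j^+\le s(x)+\eta_j^-+\Lambda a_j$. Hence
$$|S_j^+-s(x)|\le Z_j:=\Lambda a_j+|\eta_j^+|+|\eta_j^-|. \tag{5.8}$$

Let $j^*$ be the largest admissible $j$ with $\omega_j(x)\le a_j$, and put $a(x)=a_{j^*}$. If there is no such $j$, put $a(x)=1$. Every $j\le j^*$ is admissible and satisfies $\omega_j(x)\le a_j$. Choose $\Lambda>1$ with $4C_3/(\Lambda-1)^2\le2^{-d}$. By Chebyshev's inequality, each $j\le j^*$ violates (3.3) with probability at most $2^{-d}$. These events are independent because the boxes are disjoint.

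We claim that
$$P\big(|\tilde s(x)-s(x)|>\tau a(x)\big)\le C/\tau\qquad(\tau\ge1). \tag{5.9}$$
Choose the integer $l\geq0$ with $2^{dl}\le\tau<2^{d(l+1)}$. If $j^*$ does not exist or $l>j^*$, then $\tau a(x)\ge1$ by (3.2), and the probability is zero. Otherwise $\hat\jmath\ge j^*-l$ with probability at least $1-2^{-d(l+1)}\ge1-1/\tau$. By (3.2), the sum over admissible indices satisfies
$$E\sum_{j\ge j^*-l}Z_j^2\le Ca_{j^*-l}^2\le C\tau a(x)^2.$$
Now (5.8) and Markov's inequality give (5.9).

Passing to the subsamples changes $n$ only by a constant factor. The error of the median exceeds $\tau a(x)$ only if this happens for $\lfloor p\rfloor+1$ of the independent estimates. This has probability at most $C\tau^{-\lfloor p\rfloor-1}$, so the $p$-th moment of the error is at most $Ca(x)^p$.

Successive rearrangement in the coordinates produces a monotone function and does not increase the $L_p$ distance to any monotone function [see Chernozhukov, Fernández-Val and Galichon (2009)]. Thus
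$$E\|\hat s_I-s\|_p^p\le C\int a(x)^p\,dx+Ce^{-cn}.$$

If $a(x)=a_{j-1}$, then either $j$ is not admissible at $x$ or $\omega_j(x)>a_j$. The first alternative holds on a set of volume at most $2dh_j$. Changing one coordinate at a time gives $\int\omega_j\le2dh_j$, so the second holds on a set of volume at most $2dh_j/a_j$. Therefore
$$\int a(x)^p\,dx\le C\sum_{j\ge1}a_j^p\min\{1,a_j^{-1}\varphi_n(a_j)^{-1/d}\}.$$

Let $\epsilon_n$ be given by (3.1) with $\alpha=d$. It is the larger of the first and third terms in (3.4). By (3.2), the terms with $a_j\le\epsilon_n$ contribute at most $C\epsilon_n^p$. The remaining $O(\log n)$ terms contribute at most
$$C\sum_{a_j>\epsilon_n}n^{-1/d}a_j^{p-1-2/d}+C\sum_{a_j>\epsilon_n}n^{-2/d}a_j^{p-1-q/d}.$$
We use (3.2) together with $n^{-1/d}\le\epsilon_n^{1+2/d}$ and $n^{-2/d}\le\epsilon_n^{1+q/d}$.

- The first sum is $O(\epsilon_n^p)$ if $p<1+2/d$, it is $O(n^{-1/d})$ if $p>1+2/d$, and it is $O(n^{-1/d}\log n)$ in the case of equality.
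- The second sum is $O(\epsilon_n^p)$ if $p<1+q/d$. Otherwise it is $O(n^{-2/d}\log n)=O(n^{-1/d})$.

This proves the upper bound.

*Lower bound.* The class $\mathcal M$ contains all functions
$$\frac54+\frac{x_1+\dots+x_d}{2d}+\delta(x),\qquad\|\delta\|_\infty\le\frac14,\quad\delta\in H\Big(1,\frac1{2d}\Big).$$
This translated Lipschitz ball satisfies the entropy assumptions of Theorem 3.4(b) with $\alpha=d$ and $\beta=1$. For $\gamma<1/2$ we obtain $R_n(\mathcal M,p)\ge R_n(\mathcal M,1)\ge c\epsilon_n$. For $\gamma\ge1/2$ we have $\epsilon_n=n^{-1/(d+2)}$, and the observation at the end of Section 5.3 gives the same bound.

For the remaining term we use the familiar antichain construction [see Han et al. (2019)]. Some layer $\{k:k_1+\dots+k_d=l\}$ contains at least $G^{d-1}/d$ cells. Put $m=0$, let $s=1$ below this layer and $s=2$ above it, and assign either value to each cell in the layer. All these functions belong to $\mathcal M$.

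Changing the value on one cell gives a divergence of at most $CnG^{-d}\le C$. Assouad's lemma therefore yields
$$R_n(\mathcal M,p)^p\ge cG^{d-1}G^{-d}\ge c'n^{-1/d}.\qquad\square$$

### 5.5 Proof of Theorem 3.8

On the first half of the sample, compute the estimate of Theorem 3.4(a) or Theorem 3.6 for every
$$(\gamma',L')\in\{1/n,2/n,\dots,1\}\times\{1,\dots,n\}.$$
For large $n$ one of these pairs satisfies $\gamma-1/n\le\gamma'\le\gamma$ and $L\le L'\le L+1$, and then $H(\gamma,L)\subset H(\gamma',L')$. The constants in our upper bounds are bounded on compact sets of parameters $(\gamma',L')$. Replacing $\gamma$ by $\gamma'$ changes the rate by a bounded factor. Hence this candidate attains the asserted bound.

Conditionally on the first half, select one of the candidates by applying Theorem 3.3(b) to the second half, with $z=2\log n$. Up to a constant factor, this adds to the risk at most
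$$n^{-2/p}+\varphi_n^{-1}(4\log n)\le C\Big\{\Big(\frac{\log n}n\Big)^{1/2}+\Big(\frac{\log n}{n^2}\Big)^{1/q}\Big\}.$$
This is of smaller order than (3.1) for every $\alpha>0$, and therefore also of smaller order than (3.4). $\square$
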